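# Optimal Online Learning Rates for Nonparametric Decentralized Detection and Sparse Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network that classifies signals from quantized measurements must learn its quantizers, its active sensors, and its fusion rule from data. Guo, Raj, Love, and Brinton showed that an online learner approaches the risk of a batch design, provided that sensor selection is off and the batch design uses the quantizers favored by the learner's initialization. We remove both restrictions and compete with the globally optimal design on every sequence of $N$ samples. Consider $M$ sensors with $K$ possible observations each, and fixed regularization and margin parameters. Without selection, the optimal gap has order $\min\{1,\sqrt{MK/N}\}$, and for the marginalized risk an efficient one-bit algorithm attains it. With selection and one-bit quantizers, the optimal gap in the true risk has order $\min\{1,\sqrt{M(K+\log M)/N}\,\log^{1/4}(eM)\}$. The lower bounds, including the fourth root of the logarithm, hold for i.i.d. samples.

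## I. Introduction

In decentralized detection, each node of a wireless sensor network (WSN) compresses its observation, and a fusion center decides from the compressed messages. The nonparametric version replaces knowledge of the data distribution by training samples. Nguyen, Wainwright, and Jordan [2] formulated it with marginalized kernels, and Wang et al. [3] added sensor selection through kernel weights. Both are batch learning (BL) methods that optimize a nonconvex objective locally.

The work closest to ours is that of Guo, Raj, Love, and Brinton [1], who gave an online learning (OL) method building on [4]. Their main result [1, Theorem 2] bounds the gap between the OL and BL risks by
$$O\big(\max\{N^{-1/2},(1-\eta)^{N_x}\}\big),$$
where $\eta$ is a quantizer step size and every sensor must have seen every input more than $N_x$ times. It assumes i.i.d. samples, fixed sensor weights, and a margin for which the quantizer subgradients are always negative. Above all, the BL quantizers must be the modes of the OL initialization. The theorem therefore does not show that good quantizers or sensors are learned.

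General OL theory gives bounds against the best design, but not sharp ones. Fix the regularization and the margin. Exponential weighting over all $D$-level quantizers, in the spirit of [5], gives $M\sqrt{K\log D/N}$ without selection. Sequential Rademacher complexity and contraction [6] give $\sqrt{MK/N}\log^{3/2}N$ without selection and $M\sqrt{(K+\log M)/N}\log^{3/2}N$ with it. The logarithm of $N$ can be removed under a growth condition [7], or for forecasters that need not be network designs [6]. With selection, however, the Rademacher complexity is itself too large by a factor of about $\sqrt M$.

**Summary of contributions.** We compare with the globally optimal batch design, with no assumption on the initialization or on the sample sequence.

- For fixed weights, we show that the joint design problem for the marginalized risk is convex after a change of variables. This gives an efficient one-bit algorithm with gap $O(\sqrt{MK/N})$ for equal weights. A second learner attains this rate for the true risk, which charges the loss of the transmitted messages (Theorem 1).
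- With sensor selection under any budget, we obtain the gap $O(\sqrt{M(K+\log M)/N}\log^{1/4}(eM))$ for both risks (Theorem 2).
- We prove matching lower bounds without selection, and with selection for the true risk of one-bit quantizers. The other selection cases are determined up to the factor $\log^{1/4}(eM)$ (Theorem 3).

Only the first of these learners is efficient. Proposition 2 shows that inefficiency is unavoidable for the true risk unless $\mathrm{NP}=\mathrm{RP}$.

Sections II and III give the model and the risks. Section IV constructs the learners, Section V analyzes them, and Section VI proves the lower bounds. The letters $c,C$ denote positive universal constants that may change between occurrences.

## II. System Model and Preliminaries

### A. Wireless Sensor Network System Model

Sensor $m\in\{1,\dots,M\}$ observes $x_m\in\mathcal X_m$ and sends $q_m\in\mathcal Q_m$ with probability $P_m(q_m|x_m)$, independently of the other sensors. Here $|\mathcal X_m|=K\ge4$ and $|\mathcal Q_m|=D\ge2$. A sample is $s=(\mathbf x,y)$ with $y\in\{\pm1\}$, and $\mathcal S=(s_n)_{n=1}^N$.

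The sensor weights satisfy $\mathbf w\succeq0$ and $\|\mathbf w\|_1=M$. A sensor of weight zero is disabled. The set $\mathcal W$ of admissible weights is either a singleton or, under sensor selection with budget $M'\ge1$,
$$\mathcal W_{M'}=\{\mathbf w\succeq0:\ \|\mathbf w\|_1=M,\ \|\mathbf w\|_0\le M'\}.$$

### B. Kernel and Decision Function

We use the weighted count kernel $k_{\mathbf w}(\mathbf q,\mathbf q')=\sum_mw_m^2\mathbb 1(q_m=q_m')$ of [1, (4)]. In its feature space a decision function is
$$f(\mathbf q)=\sum_mw_mf_m(q_m),\qquad f_m\in\mathbb R^{\mathcal Q_m},\qquad \|\mathbf f\|^2=\sum_m\|f_m\|^2 .$$
Projecting $\mathbf f$ onto the span of the features preserves $f(\cdot)$ and cannot increase the norm, so we allow every $\mathbf f$.

A *design* is a triple $\gamma=(\mathbf f,P,\mathbf w)$ with $\mathbf w\in\mathcal W$. It is *deterministic* if all $P_m(q|x)\in\{0,1\}$. Its marginalized decision function, or *score*, is
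$$g_\gamma(\mathbf x)=\sum_mg_m(x_m),\qquad g_m=w_mu_m,\qquad u_m(x)=\sum_qP_m(q|x)f_m(q).$$
Note that $\|u_m\|_\infty\le\|f_m\|$.

## III. Estimation Model

### A. Prior Work: Batch Learning Problem Formulation

The loss $\ell(\cdot,y)$ is nonnegative, convex, and 1-Lipschitz, with $\ell(0,y)\le\rho$. Examples are the logistic loss and the soft margin loss $\ell(z,y)=(\rho-yz)_+$. Let $\Pi(\gamma)=\frac\lambda2\|\mathbf f\|^2$ with $\lambda>0$. The *marginalized* and *true* risks of [1]–[3] are
$$R(\gamma,s)=\ell(g_\gamma(\mathbf x),y)+\Pi(\gamma),\qquad 
\bar R(\gamma,s)=\sum_{\mathbf q}P(\mathbf q|\mathbf x)\,\ell(f(\mathbf q),y)+\Pi(\gamma).$$
We omit the term $\lambda_2\|\mathbf w\|_1$, which is constant on $\mathcal W$.

Jensen's inequality gives $R\le\bar R$, with equality for deterministic designs. Moreover, $\bar R(\gamma,\cdot)$ is an average of risks of deterministic designs with the same $\mathbf f$ and $\mathbf w$. Minima of the true risk may therefore be taken over deterministic designs.

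### B. Online Learning Problem Formulation

A learner chooses $\gamma_n$, possibly at random, from $s_1,\dots,s_{n-1}$. Training may use the past observations of all sensors, including disabled ones. Put
$$R_{\rm avg}(\mathcal S)=\frac1N\sum_nR(\gamma_n,s_n),\qquad R_{\rm reg}(\gamma,\mathcal S)=\frac1N\sum_nR(\gamma,s_n).$$
The optimal gap is
$$V_N=\inf_{\text{learners}}\ \max_{\mathcal S}\Big\{\mathbb E R_{\rm avg}(\mathcal S)-\min_\gamma R_{\rm reg}(\gamma,\mathcal S)\Big\}.$$
We define $\bar V_N$ in the same way, with $\bar R$ in place of $R$.

The bounds are expressed through
$$\Psi=\max_{\mathbf w\in\mathcal W}\|\mathbf w\|_2,\quad T=\min\Big\{\rho,\frac{2\Psi^2}\lambda\Big\},\quad F=\sqrt{\frac{2T}\lambda},\quad \kappa=\frac{\Psi F}T=\max\Big\{1,\Psi\sqrt{\frac2{\lambda\rho}}\Big\}.$$
We have $\Psi=\sqrt M$ for $\mathcal W=\{\mathbf 1\}$ and $\Psi=M$ under selection. For fixed $\lambda$ and $\rho$, $T\asymp1$ and $\kappa\asymp\Psi$.

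Since $|g_\gamma|\le\Psi\|\mathbf f\|$, both risks are at least $\ell(0,y)-\min\{\rho,\Psi\|\mathbf f\|\}+\Pi(\gamma)$. A design with $\|\mathbf f\|>F$ is thus worse than $\mathbf f=0$ on every sample, and we need only compete with $\|\mathbf f\|\le F$. As $\min\{\rho,\Psi F\}=T$, always playing $\mathbf f=0$ gives
$$V_N,\ \bar V_N\le T.\tag{1}$$

## IV. Online Learning Methodology

### A. Obtaining the Quantizers and the Decision Function Jointly

For $u\in\mathbb R^{\mathcal X_m}$, define the convex function $\Omega(u)=(\max_xu(x))_+^2+(-\min_xu(x))_+^2$.

**Lemma 1.** *The minimum of $\|f_m\|^2$ over all $(f_m,P_m)$ with $u_m=u$ is $\Omega(u)$. A one-bit quantizer attains it.*

*Proof.* Let $a=(\max u)_+$ and $b=(-\min u)_+$. Each $u(x)$ is an average of entries of $f_m$. So if $a>0$, some entry is at least $a$, and if $b>0$, another is at most $-b$. Conversely, take $f_m=(a,-b,0,\dots,0)$. Send the first symbol with probability $(u(x)+b)/(a+b)$, and the second otherwise. If $a=b=0$, any rule works. ∎

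For fixed $\mathbf w$, minimizing $R_{\rm reg}$ is therefore a convex problem in $\mathbf u=(u_m)$, with penalty $\Pi(\mathbf u)=\frac\lambda2\sum_m\Omega(u_m)$. We apply regularized dual averaging [8] to it.

**Algorithm 1.** Set $\Theta_m\equiv0$ and $\omega_n=(\Psi/F)\sqrt{2n/K}$. At time $n$, for every sensor $m$:

1. Find the unique $a_m,b_m\ge0$ with
$$n\lambda a_m=\sum_x(\Theta_m(x)-\omega_na_m)_+,\qquad n\lambda b_m=\sum_x(-\Theta_m(x)-\omega_nb_m)_+.$$
2. Let $u_m$ be $\Theta_m/\omega_n$ clipped to $[-b_m,a_m]$, and realize it by Lemma 1. This defines $\gamma_n$.
3. After $s_n$ arrives, subtract $\mu_nw_m$ from $\Theta_m(x_{m,n})$, where $\mu_n\in\partial\ell(g_{\gamma_n}(\mathbf x_n),y_n)$ is common to all sensors.

Sorting solves step 1, so a round costs $O(MK\log K)$ operations.

### B. Obtaining a Learner for Nonconvex Design Sets

The true risk and sensor selection both destroy convexity. For them we use the minimax duality of [9], [6]. Write $\mathbb E_{n-1}$ for expectation over $s_n$ given $s_1,\dots,s_{n-1}$, with all other arguments held fixed.

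**Lemma 2.** *Let $\Gamma^*\subseteq\Gamma'$ be compact sets of designs. There are a learner with values in $\Gamma'$ and a random sequence $(s_n)$ such that, on every fixed sequence, the learner's expected cumulative risk exceeds that of the best design in $\Gamma^*$ by at most*
$$\mathbb E\sup_{\gamma\in\Gamma^*}\sum_n\Big[\min_{\gamma'\in\Gamma'}\mathbb E_{n-1}R(\gamma',s_n)-R(\gamma,s_n)\Big].\tag{2}$$

*Proof.* Put $W_N=-\min_{\Gamma^*}\sum_nR(\gamma,s_n)$ and
$$W_{n-1}=\min_\nu\max_{s_n}\big[\mathbb E_{\gamma'\sim\nu}R(\gamma',s_n)+W_n\big],$$
where $\nu$ ranges over laws on $\Gamma'$. Playing the minimizers guarantees $W_0$. The sample space is finite, so the minimax theorem gives
$$W_{n-1}=\max_p\big[\min_{\gamma'}\mathbb E_{s_n\sim p}R(\gamma',s_n)+\mathbb E_{s_n\sim p}W_n\big].$$
The maximizers define a random sequence for which $W_0$ equals (2). ∎

## V. Theoretical Analysis

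We first bound one-sided deviations by an approximation cost, then compute that cost, and finally derive the rates.

### A. Definitions

Fix $B,\tau>0$, and put
$$\sigma_j=2^{-j}B,\qquad L(\sigma)=\log(e+\sigma/\tau),\qquad v_j=\frac{\sigma_j^2}{8L(\sigma_j)}.$$

**Definition 1.** A class $\mathcal G$ of functions of $\mathbf x$, bounded by $B$, has *cost at most $H$* if there are laws $\pi_j$ and $\nu_{g,j}$ on functions ($j\ge1$, $g\in\mathcal G$) with two properties. First,
$$\sum_j\sigma_j\mathrm{KL}(\nu_{g,j}\|\pi_j)\le H\quad\text{for every }g.$$
Second, for $\tilde g\sim\nu_{g,j}$ and each $\mathbf x$, the error $Z=\tilde g(\mathbf x)-g(\mathbf x)$ satisfies
$$|\mathbb EZ|\le\sigma_j,\qquad \mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2v_j}\quad\text{for }t=\pm\sigma_j/(2v_j).\tag{3}$$

We will use the estimate
$$\sum_j\sigma_j\log(1+b^2/v_j)\le Cb\sqrt{L(b)},\qquad b>0.\tag{4}$$
To see it, put $b'=b\sqrt{L(b)}$ and $z=\sigma_j/b'$. Since $L(t\sigma)\le L(\sigma)+\log t$ for $t\ge1$, we have $L(\sigma_j)\le2L(b)(1+\log_+z)$. The $j$th term is thus at most $b'z\log(1+16z^{-2}(1+\log_+z))$. These terms sum to at most $Cb'$ over any geometric progression of ratio 2.

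### B. Connecting OL and BL Approaches

The next lemma uses PAC-Bayesian chaining, due to Audibert and Bousquet [10]. We truncate each link of the chain so that its variance is charged to the loss itself.

**Lemma 3.** *Let $\mathcal G$ have cost at most $H$, and let $(s_n)$ be any random sequence. Let the functions $r_n(\cdot,s)\ge0$ be 2-Lipschitz and determined by $s_1,\dots,s_{n-1}$. Write $r_n(g)=r_n(g(\mathbf x_n),s_n)$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\sum_n\big[\min\{\tau,\mathbb E_{n-1}r_n(g)\}-r_n(g)\big]\le C\sqrt{\tau HN}.$$

*Proof.* Let $\xi=(|Z|-2\sigma_j)_+$ and $t=\sigma_j/(2v_j)=4L(\sigma_j)/\sigma_j$. From $z_+^2\le t^{-2}e^{tz}$ and (3),
$$\mathbb E\xi^2\le2t^{-2}e^{t^2v_j-t\sigma_j}=2t^{-2}e^{-2L(\sigma_j)}\le\min\{\sigma_j,\tau\}^2.$$
Let $\pi_0=\nu_{g,0}$ be the point mass at the zero function, for which $\xi=0$.

Put $h_{n,j}(\tilde g)=(r_n(\tilde g)-4\sigma_j)_+$. Nonnegativity and the Lipschitz property give
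$$|h_{n,j}(\tilde g)-r_n(g)|\le8\min\{r_n(g),\sigma_j\}+2\xi.\tag{5}$$
Let $\Delta_{n,j}=h_{n,j}(\tilde g)-h_{n,j-1}(\tilde g')$, and let $\langle\cdot\rangle_g$ denote averaging over $(\tilde g,\tilde g')\sim\nu_{g,j}\otimes\nu_{g,j-1}$. For every $r\ge0$ we have $\sum_j\min\{r,\sigma_j\}^2/\sigma_j\le4r$. Hence (5) yields
$$\sum_{j\ge1}\langle\Delta_{n,j}^2\rangle_g/\sigma_j\le C(r_n(g)+\tau).\tag{6}$$

For $\eta>0$ and fixed $(\tilde g,\tilde g')$, define
$$U_j=\sum_n\Big[\frac\eta{\sigma_j}(\mathbb E_{n-1}\Delta_{n,j}-\Delta_{n,j})-\frac{\eta^2}{2\sigma_j^2}(\Delta_{n,j}^2+\mathbb E_{n-1}\Delta_{n,j}^2)\Big].$$
Apply $e^{z-z^2/2}\le1+z+z^2/2$ with $z=-\eta\Delta_{n,j}/\sigma_j$, conditionally in each round. This gives $\mathbb Ee^{U_j}\le1$. By the Donsker–Varadhan inequality, for all $g$ simultaneously,
$$\langle U_j\rangle_g\le\mathrm{KL}(\nu_{g,j}\|\pi_j)+\mathrm{KL}(\nu_{g,j-1}\|\pi_{j-1})+\log\int e^{U_j}\,d(\pi_j\otimes\pi_{j-1}).\tag{7}$$
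The last term has nonpositive expectation by Jensen's inequality.

Let $\hat g\in\mathcal G$ depend arbitrarily on the whole sequence. Let $X$ and $Y$ be the expectations of $\sum_n\mathbb E_{n-1}r_n(g)$ and $\sum_nr_n(g)$, both evaluated at $g=\hat g$. Take expectations in (7) at $\hat g$, multiply by $\sigma_j/\eta$, and sum over $j$. By (5), the averaged increments telescope to $r_n(g)-h_{n,0}(0)$. The second term does not depend on $g$, so it contributes mean zero. With (6) we obtain, for a universal $C_1\ge1$,
$$X-Y\le 2H/\eta+C_1\eta(X+Y+\tau N).$$

It suffices to bound $\min\{\tau N,X\}-Y$. The claim is immediate if $H\ge\tau N$, $Y\ge\tau N$, or $X\le Y$. Otherwise take $\eta=(2C_1)^{-1}\sqrt{H/(\tau N)}$ and use $X+Y\le X-Y+2\tau N$. This gives $X-Y\le C\sqrt{\tau HN}$. ∎

### C. Quantization Rules and Weight Parameter Vector Analysis

**Proposition 1.** *Let $\mathcal G$ be the class of scores of designs with $\|\mathbf f\|\le F$.*

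*(a) If $\mathcal W=\{\mathbf 1\}$, $B=F\sqrt M$, and $\tau=F$, its cost is at most $CFMK$.*

*(b) If $\mathcal W=\mathcal W_{M'}$, $B=6MF$, and $\tau=T$, its cost is at most $CT\kappa(K+\log M)\sqrt{\log(e\kappa)}$.*

*Proof.* (a) Add independent $\mathcal N(0,v_j/M)$ noise to the $MK$ numbers $u_m(x)$. Then (3) holds. Under $\pi_j$, let these numbers be independent $\mathcal N(0,(v_j+F^2)/M)$. Since $\|\mathbf u\|^2\le KF^2$, the divergence is at most $\frac{MK}2\log(1+F^2/v_j)$. Apply (4).

(b) We sparsify by randomized rounding, as in Maurey's method [11], with a different grid at each sensor. Fix a design with score $g$, and put
$$p_m=\frac13\Big(\frac{w_m}M+\frac{\|f_m\|^2}{F^2}+\frac1M\Big).$$
Then $\sum_mp_m\le1$, $p_m\ge1/(3M)$, and $\|g_m\|_\infty\le Bp_m^{3/2}$.

At scale $j$, set $\tilde g_m=0$ if $B\sqrt{p_m}\le\sigma_j$. The resulting bias is at most $\sum_mp_m\sigma_j\le\sigma_j$. For every other sensor, put
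$$i_m=\Big\lceil \frac{B\sqrt{p_m}}{\sigma_j}\Big\rceil,\qquad\delta_m=\frac{v_j}{\sigma_ji_m},\qquad
\tilde g_m(x)=\delta_m\,\mathrm{sgn}(g_m(x))\Big\lfloor\frac{|g_m(x)|}{\delta_m}+U_m\Big\rfloor,$$
with independent $U_m$ uniform on $[0,1)$. The rounding error is centered and has modulus at most $\delta_m\le1/|t|$. Its variance is at most $\delta_m\|g_m\|_\infty\le v_jp_m$. Since $e^z\le1+z+z^2$ for $|z|\le1$, independence gives (3).

Let $z_m=2(Bp_m)^2/v_j$. For the retained sensors, $\|g_m\|_\infty/\delta_m\le z_m$ and $i_m^2\le6Mz_m$. In particular, $\tilde g_m\not\equiv0$ with probability at most $\min\{1,z_m\}$.

Describe $\tilde g$ by listing, for each nonzero component, $m$, $i_m$, and the $K$ integers $\tilde g_m(x)/\delta_m$, and close the list with an end marker. Use a prefix code that spends $O(\log(2+|i|))$ bits on an integer $i$. Since $\min\{1,z\}\log(2+z)\le C\log(1+z)$, the expected length is at most
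$$C+C(K+\log M)\sum_m\log(1+z_m).$$
Let $\pi_j$ weight descriptions in proportion to $2^{-\text{length}}$. By Kraft's inequality, the expected length bounds $\mathrm{KL}(\nu_{g,j}\|\pi_j)$. Apply (4) with $b=\sqrt2Bp_m$, sum over $m$, and use $B=6\kappa T$. ∎

### D. Convergence Analysis

**Theorem 1.** *Let $\mathcal W=\{\mathbf w\}$.*

*(a) For every $N$ and every $\mathcal S$, Algorithm 1 satisfies*
$$R_{\rm avg}(\mathcal S)\le\min_\gamma R_{\rm reg}(\gamma,\mathcal S)+T\kappa\sqrt{2K/N}.$$

*(b) If $\mathbf w=\mathbf 1$, then $\bar V_N\le CT\kappa\sqrt{K/N}$.*

*Proof.* (a) Let $G_n\in\mathbb R^{MK}$ have entries $\mu_nw_m\mathbb 1(x=x_{m,n})$, so $\|G_n\|\le\Psi$. The iterate $\mathbf u_n$ minimizes
$$\Lambda_n(\mathbf u)=\sum_{i<n}\langle G_i,\mathbf u\rangle+n\Pi(\mathbf u)+\tfrac{\omega_n}2\|\mathbf u\|^2.$$
Indeed, $\Omega(u)=\min\{a^2+b^2:a,b\ge0,\ -b\le u\le a\}$. Minimizing over $u$ gives step 2, and then differentiating in $a$ and $b$ gives step 1.

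Strong convexity implies, for all $\mathbf u$,
$$\Lambda_n(\mathbf u)+\langle G_n,\mathbf u\rangle\ge\Lambda_n(\mathbf u_n)+\langle G_n,\mathbf u_n\rangle-\Psi^2/(2\omega_n).$$
Also $\Lambda_{n+1}\ge\Lambda_n+\langle G_n,\cdot\rangle+\Pi$ and $\mathbf u_1=0$. Telescoping gives
$$\sum_n\big[\langle G_n,\mathbf u_n-\mathbf u\rangle+\Pi(\mathbf u_n)-\Pi(\mathbf u)\big]\le\frac{\omega_N}2\|\mathbf u\|^2+\sum_n\frac{\Psi^2}{2\omega_n}.$$
For an optimal design $\|\mathbf u\|^2\le KF^2$, so the right side is at most $\Psi F\sqrt{2KN}$. Convexity of $\ell$ and Lemma 1 finish the proof.

(b) Apply Lemma 2 to deterministic designs, with $\|\mathbf f\|\le F$ in $\Gamma^*$ and $\max_m\|f_m\|\le F$ in $\Gamma'$. Let $(\bar g_n,\bar\Pi_n)$ minimize $\mathbb E_{n-1}\ell(g(\mathbf x_n),y_n)+\Pi$ over the convex hull of $\{(g_\gamma,\Pi(\gamma)):\gamma\in\Gamma^*\}$. Call the minimum $J_n$.

The minimizer is the mean of a finite mixture of designs. We round it independently across sensors, as in aggregative optimization [12]: each sensor draws a design from the mixture and keeps only its own $(f_m,P_m)$. The result lies in $\Gamma'$ and has mean penalty $\bar\Pi_n$. At each $\mathbf x$, its score has mean $\bar g_n(\mathbf x)$ and variance at most $\sum_m\mathbb E\|f_m\|^2\le F^2$. Hence
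$$\min_{\Gamma'}\mathbb E_{n-1}R\le J_n+F.\tag{8}$$

By optimality and the subdifferential sum rule, there are $\mu_n(s)\in\partial\ell(\bar g_n(\mathbf x),y)$ such that
$$A_n(\gamma,s)=\ell(\bar g_n(\mathbf x),y)+\mu_n(s)\big(g_\gamma(\mathbf x)-\bar g_n(\mathbf x)\big)+\Pi(\gamma)$$
satisfies $\mathbb E_{n-1}A_n(\gamma,s_n)\ge J_n$ for all $\gamma\in\Gamma^*$. The remainder $r_n=R-A_n$ is a nonnegative 2-Lipschitz function of the score. Using either $\gamma$ itself or (8),
$$\min_{\Gamma'}\mathbb E_{n-1}R\le\mathbb E_{n-1}A_n(\gamma,s_n)+\min\{F,\mathbb E_{n-1}r_n(g_\gamma)\}.$$

Insert this in (2). By Lemma 3 and Proposition 1(a), the remainders contribute at most $CF\sqrt{MKN}$. Up to a mean-zero term that does not depend on $\gamma$, the sum $\sum_n(\mathbb E_{n-1}A_n-A_n)$ is the inner product of $\mathbf u$ with a vector martingale of second moment at most $MN$. Since $\|\mathbf u\|\le F\sqrt K$, it contributes at most $F\sqrt{MKN}$. Finally, $F\sqrt M=T\kappa$. ∎

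**Remark 1.** Step 1 gives $a_m+b_m\le w_m/\lambda$, so $|f(\mathbf q)|\le\Psi^2/\lambda$. If $\rho\ge\Psi^2/\lambda$, the soft margin loss is linear on this range. We may then take $\mu_n=-y_n$, and part (a) holds for the true risk as well. In that case each sensor sends one bit per round and needs only the label in return.

**Theorem 2.** *Let $\mathcal W=\mathcal W_{M'}$ with any $1\le M'\le M$. Then*
$$V_N,\ \bar V_N\le CT\min\Big\{1,\ \sqrt{\frac{\kappa(K+\log M)}N}\ \log^{1/4}(e\kappa)\Big\}.$$

*Proof.* In Lemma 2, let $\Gamma'=\Gamma^*$ consist of the designs with $\|\mathbf f\|\le F$, taking only deterministic ones for $\bar V_N$. Put $r(z,s)=(\ell(z,y)-\ell(0,y)+T)_+$. Since $T=\min\{\rho,\Psi F\}$, every $\gamma\in\Gamma^*$ satisfies
$$R(\gamma,s)=\ell(0,y)-T+r(g_\gamma(\mathbf x),s)+\Pi(\gamma).$$
Using either $\gamma$ or a design with $\mathbf f=0$,
$$\min_{\Gamma'}\mathbb E_{n-1}R\le\mathbb E_{n-1}\ell(0,y_n)-T+\Pi(\gamma)+\min\{T,\mathbb E_{n-1}r(g_\gamma)\}.$$
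In (2) the penalties cancel, and the terms in $\ell(0,y_n)$ contribute mean zero. Apply Lemma 3, Proposition 1(b), and (1). ∎

## VI. Performance Limits

Throughout this section $\ell$ is the soft margin loss.

### A. Setup

We draw the samples i.i.d. Suppose every design in a deterministic family $\Gamma_0$ minimizes the expected risk, with value $R^*$. Every learner then has expected risk at least $R^*$ in each round, so its gap is at least
$$R^*-\mathbb E\min_{\gamma\in\Gamma_0}R_{\rm reg}(\gamma,\mathcal S).\tag{9}$$
Deterministic minimizers of $\mathbb ER$ also minimize $\mathbb E\bar R$, so they give this bound for both risks. We use four known facts.

- **(F1)** If $Z$ is a sum of independent symmetric $\{0,\pm1\}$ variables and $\mathbb EZ^2=v$, then $\mathbb E|Z|\ge\frac12\min\{v,\sqrt v\}$. This follows from Hölder's inequality and $\mathbb EZ^4\le v+3v^2$.
- **(F2)** For $\mathbf A\in\{\pm1\}^{n\times M}$ and $\mathbf z\in[-1,1]^M$, some $\theta\in\{\pm1\}^M$ has $\|\mathbf A(\theta-\mathbf z)\|_\infty\le C_0\sqrt n$, with $C_0$ universal [13], [14].
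- **(F3)** If $Z\sim\mathrm{Bin}(N,p)$, $0<p,\delta\le\frac12$, and $\delta^2Np\ge3$, then $\Pr(Z\le(1-\delta)Np)\ge e^{-9\delta^2Np}$ [15].
- **(F4)** Multinomial counts satisfy $\Pr(N_i\ge n_i\text{ for all }i)\le\prod_i\Pr(N_i\ge n_i)$ [16].

Call two symbols of each alphabet $+$ and $-$. For any design, put
$$\alpha_m=\tfrac12\big(g_m(+)-g_m(-)\big),\qquad\beta_m=\tfrac12w_m(\max f_m-\min f_m).$$
Then
$$|\alpha_m|\le\beta_m\le w_m\|f_m\|/\sqrt2.\tag{10}$$

**Lemma 4.** *Let $\mathsf P$ be a law on samples. Let $\Gamma_0$ be a family of deterministic minimizers of $\frac12\mathbb E_{\mathsf P}\ell(g_\gamma(\mathbf x),y)+\Pi(\gamma)$ that have a common penalty and common losses on the support of $\mathsf P$. Suppose there are $b>0$ and inputs $\mathbf x^1,\dots,\mathbf x^d$ such that, for each $\varepsilon\in\{\pm1\}^d$, some $\gamma\in\Gamma_0$ satisfies $b\le\varepsilon_ig_\gamma(\mathbf x^i)\le\rho$ for all $i$. Then*
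$$V_N,\ \bar V_N\ge\tfrac b4\min\{1,\sqrt{d/N}\}.$$

*Proof.* With probability $\frac12$, draw from $\mathsf P$. Otherwise draw a uniform $\mathbf x^i$ and an independent uniform label. We have $\ell(z,1)+\ell(z,-1)\ge2\rho$, with equality for $|z|\le\rho$. So the designs that realize the sign patterns minimize the expected risk.

Let $Z_i$ be the sum of the labels drawn with $\mathbf x^i$ in rounds of the second kind. It has variance $N/(2d)$. Choosing $\varepsilon_i$ to be the sign of $Z_i$ shows that (9) is at least $\frac bN\sum_i\mathbb E|Z_i|$. Apply (F1). ∎

### B. Lower Bounds

**Theorem 3.** *Let $\lambda\rho\ge1/10$. The following bounds hold for every $N$, already for i.i.d. samples.*

*(a) If $\mathcal W=\{\mathbf 1\}$, then $V_N,\bar V_N\ge cT\min\{1,\kappa\sqrt{K/N}\}$.*

*(b) If $\mathcal W=\mathcal W_{M'}$ and $M'\ge\min\{M,4\log_2\kappa\}$, then*
$$V_N,\ \bar V_N\ge cT\min\{1,\sqrt{\kappa(K+\log M)/N}\}.$$

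*(c) If, in addition to the hypotheses of (b), $D=2$, then*
$$\bar V_N\ge cT\min\Big\{1,\ \sqrt{\frac{\kappa(K+\log M)}N}\ \log^{1/4}(e\kappa)\Big\}.$$

The value $1/10$ covers the experiments of [1]. Any other positive constant would change only $c$.

*Proof of (a), and of (b) and (c) for bounded $\kappa$.* Let $1\le h\le M$ have the parity of $M$. Under $\mathsf P$, let $y$ be uniform and $\mathbf x=y\mathbf v$, where $\mathbf v$ is an independent uniform sign vector with $\sum_mv_m=h$. Put $A=\Psi\|\mathbf f\|/\sqrt2$. By (10), $\mathbb E[yg(\mathbf x)]=\frac hM\sum_m\alpha_m\le hA/M$. Jensen's inequality gives
$$\tfrac12\mathbb E_{\mathsf P}\ell+\Pi\ge\tfrac12(\rho-hA/M)_++\lambda A^2/\Psi^2.\tag{11}$$
The right side is minimized at $A^*=\min\{\rho M/h,\ h\Psi^2/(4\lambda M)\}$.

Under selection, take $h=M$, so that $T/8\le A^*\le\rho$. The minimum in (11) is attained by every design with a single enabled one-bit sensor whose outputs are $g_m(\pm)=\pm A^*$. Let $t=\lfloor\log_2M\rfloor$, and index $2^t$ sensors by $\zeta\in\{\pm1\}^t$. Take the $K-2$ inputs in which all sensors see the same symbol other than $\pm$, and $t$ more inputs, in the $i$th of which sensor $\zeta$ sees $\zeta_i$. The choice of sensor and quantizer realizes every sign pattern. Lemma 4 gives the bound $cT\min\{1,\sqrt{(K+\log M)/N}\}$. This proves (b) and (c) when $\kappa$ is at most any given constant $\kappa_0$.

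For (a), put $k_0=\min\{\kappa^2,M\}\ge\kappa^2/20$. Let $h$ be the least integer of the required parity with $h\ge M/\sqrt{k_0}$. Then $h\le3M/\sqrt{k_0}$, and $M/\lambda=\kappa^2T/2$ gives
$$T\sqrt{k_0}/8\le A^*\le\rho\sqrt M.$$
Put $a=A^*/M$. All one-bit deterministic designs with $g_m(\pm)=\pm a$ attain the minimum in (11).

We claim that there are $b\ge cT$ and $\mathbf A\in\{\pm1\}^{n\times M}$, with $b\sqrt n\ge cA^*$, such that each $\varepsilon\in\{\pm1\}^n$ admits $\theta\in\{\pm1\}^M$ with
$$b\le\varepsilon_r\,a(\mathbf A\theta)_r\le\rho\quad\text{for all }r.$$
Let $z=A^*/\rho\le\sqrt M$ and $c_1=\min\{1/100,1/(16C_0^2)\}$.

If $c_1z^2<1$, take a single row of ones. Let $|\sum_m\theta_m|$ be the largest integer of the parity of $M$ not exceeding $\min\{M,\rho/a\}$. This integer is at least $h\ge1$, so $b=\min\{A^*,\rho\}/3$ works.

Otherwise take $n=\lfloor c_1z^2\rfloor\le M/100$ and use a random embedding of Kashin's type [17]. For a uniform sign matrix and a unit vector $\phi$, Khintchine's inequality gives $\mathbb E\|\mathbf A^\top\phi\|_1\ge M/\sqrt2$. By symmetrization and contraction, the expected largest downward deviation over all unit $\phi$ is at most $2\sqrt{Mn}\le M/5$. Hence some $\mathbf A$ has $\|\mathbf A^\top\phi\|_1\ge M/2$ for all unit $\phi$. Equivalently, $\mathbf A[-1,1]^M$ contains the Euclidean ball of radius $M/2$, and so it contains $\rho\varepsilon/(2a)$. Rounding by (F2) changes each score by at most $aC_0\sqrt n\le\rho/4$. The claim follows with $b=\rho/4$.

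Finally, form $K'=\lfloor K/2\rfloor-1\ge K/5$ further symbol pairs $(i,\pm)$. In input $(i,r)$, sensor $m$ sees $(i,\mathbf A_{rm})$. Setting $g_m(i,\pm)=\pm a\theta^{(i)}_m$ realizes every sign pattern on these $nK'$ inputs. Lemma 4 proves (a). ∎

*Proof of (b) and (c) for $\kappa>\kappa_0$.* We force a few sensors to use large outputs through a doubling chain, a device familiar from threshold gates [18]. Rare samples can then impose large losses.

Rescale so that $\rho=1$. Then $T=1$, $\lambda=2M^2/\kappa^2$, and $\kappa\le5M$. We will choose small constants $c_2$ and $c_3$, in this order, and then a large $\kappa_0$. Take $k=1$ for (b) and $k=8\lfloor\frac1{16}\log_2\kappa\rfloor$ for (c). Let $a=2^J$ be the largest power of two not exceeding $c_2\kappa k^{-3/2}$. For large $\kappa_0$, we have $2^k\le\sqrt\kappa\le a$.

*Step 1: groups.* Form a *unit* group of amplitude 1, one pair of groups at each level $j=0,\dots,J-1$, and $k$ pairs at level $J$. Each member $l$ of a pair at level $j$ has amplitude $a_l=2^j$. At level $J$, call the first members *offset* groups and the second members *coding* groups.

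A coding group has $2^t$ sensors, indexed by $\zeta\in\{\pm1\}^t$, where $t=\lfloor\frac12\log_2M\rfloor$. Every other group has one sensor. There are at most $4\log_2\kappa\le M'$ groups, and they use at most $M$ sensors. Unused sensors always see a fixed symbol.

Let $\Sigma=\sum_la_l^{2/3}\asymp ka^{2/3}$. A *nominal* design enables one deterministic one-bit sensor in each group $l$, with weight $Ma_l^{2/3}/\Sigma$ and outputs $g_m(\pm)=\pm a_l$. Its penalty is $\Pi^*=2\Sigma^3/\kappa^2\asymp c_2^2$.

*Step 2: fixing the amplitudes.* A *word* $\mathbf v$ is the input in which all sensors of group $l$ see the sign $v_l$. Let $\mathbf v^0$ be $-$ on second members and $+$ elsewhere. The *anchor* words are:

- $\mathbf v^0$, $-\mathbf v^0$, and $\mathbf v^0$ with all pairs flipped, each with mass 1;
- for each pair at level $j$, $\mathbf v^0$ with that pair flipped, with mass $2^{-j}$;
- for each pair at level $j$, $\mathbf v^0$ with that pair's second member, the unit group, and all first members below level $j$ flipped, with mass $2^{-j}$.

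The nominal score is $-1$ at $-\mathbf v^0$ and 1 at every other anchor. The total mass is at most 9. Draw each anchor with probability one tenth of its mass, and label it by its nominal score with probability $3/4$.

For an arbitrary design, let $\mathcal E$ be the mass-weighted sum of the absolute deviations of its anchor scores from the nominal scores. Since
$$\tfrac34(1-z)_++\tfrac14(1+z)_+\ge\tfrac12+\tfrac14|z-1|,$$
its expected anchor loss exceeds the nominal one by at least $\mathcal E/40$.

Write $\alpha_l=\sum_{m\in l}\alpha_m$ and $z_l=v_l^0(\alpha_l-a_l)$. The score of a word is a constant plus $\sum_lv_l\alpha_l$. Flipping a set of groups in $\mathbf v^0$ changes the deviation by $-2$ times the sum of $z_l$ over that set. The first three anchors therefore give $|z_{\rm unit}|\le2\mathcal E$.

Let $Z_j$ be the sum of $z_l$ over the unit group and the first members below level $j$. For a pair $(l,l')$ at level $j$, put $\delta=z_l+z_{l'}$ and $\delta'=z_{l'}+Z_j$. The other anchors give
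$$\sum_{\rm pairs}2^{-j}(|\delta|+|\delta'|)\le C\mathcal E.$$
Since $Z_{j+1}=2Z_j+\delta-\delta'$ for $j<J$, we obtain $|Z_j|\le C2^j\mathcal E$. Thus, with $\epsilon=C_1\mathcal E$ for a universal $C_1\ge1$,
$$|\alpha_l-a_l|\le\epsilon a_l\quad\text{for all }l.\tag{12}$$

By (10) and (12),
$$\xi_l:=\sum_{m\in l}(\beta_m/a_l)^{2/3}-1+\epsilon\ge0.$$
Let $\bar\xi$ be the average of $\xi_l$ over the coding groups. Hölder's inequality gives $\sum_m(w_m\|f_m\|)^{2/3}\le(M\|\mathbf f\|)^{2/3}$. Using (10) and $z^3\ge1+3(z-1)$ for $z\ge0$, we get
$$\Pi\ge\frac2{\kappa^2}\Big(\sum_m\beta_m^{2/3}\Big)^3\ge\Pi^*(1-3\epsilon+c\bar\xi).$$
Fix $c_2$ so that $3\Pi^*\le1/(80C_1)$. Then the anchor loss plus the penalty exceeds its nominal value by at least
$$c(\epsilon+\bar\xi).\tag{13}$$

*Step 3: tests.* There are $d=K-2+t\asymp K+\log M$ *probes* of a coding group. In $K-2$ of them, all its sensors see the same symbol other than $\pm$. In the $i$th of the other $t$, sensor $\zeta$ sees $\zeta_i$.

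Fix a probe. Let $2a\vartheta_l$ be the contribution of coding group $l$ to the score under this probe, minus its contribution under the symbol $-$. Nominal designs realize every $\vartheta\in\{0,1\}^k$, independently for the $d$ probes. Write $\vartheta(S)=\sum_{l\in S}\vartheta_l$.

Start from $\mathbf v^0$, probe the coding groups in $S$, and flip $r\le k$ offset groups. With label $+1$, the loss is $2a(r-\vartheta(S))_+$. If we also flip the unit group and use label $-1$, the loss is $2a(\vartheta(S)-r)_+$. These formulas are exact for nominal designs. For any design, (12) shows that they hold within $3(1+r)a\epsilon$. We call these samples the *tests* $(r-\vartheta(S))_+$ and $(\vartheta(S)-r)_+$.

For each probe, each test listed below gets probability $p=c_3/(akd)$. These probabilities total at most $1/10$ for small $c_3$, and all remaining probability goes to the anchor $\mathbf v^0$. Put $\mu=Np$.

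*Step 4: part (b).* Here $k=1$. Use the tests $(\vartheta)_+$ and $(1-\vartheta)_+$. Their sum is at least 1, with equality for nominal designs. No design can therefore save more than $Cc_3\epsilon$ in expected test loss. By (13), the nominal designs minimize $\mathbb ER$ when $c_3$ is small.

For each probe, the best nominal design pays only for the test that occurred less often. If $N_0,N_1$ are the two counts, then (9) equals $\frac{ad}N\mathbb E|N_0-N_1|$. By (F1), this is at least $c\min\{1,\sqrt{ad/N}\}$. Since $a\asymp\kappa$, part (b) follows.

*Step 5: the optimal designs in part (c).* It suffices to compare with deterministic one-bit designs. For these we claim
$$\min\{1,\mathrm{dist}(\vartheta_l,\{0,1\})\}\le10(\xi_l+\epsilon).\tag{14}$$
We may assume $\xi_l+\epsilon<0.1$. Put $b_m=\beta_m/a$ for $m\in l$, and let $\chi$ be the sum of all these numbers except a largest one. Each summand has $b_m^{2/3}\le0.55$, and hence $b_m^{2/3}\ge\frac43b_m$. The largest number is at least $1-\epsilon-\chi$, and so is its $2/3$ power. It follows that $\xi_l\ge\chi/3$.

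Now $\chi<1-\epsilon\le\alpha_l/a$, so the sensor with the largest $b_m$ sends different bits for $+$ and $-$. Under the probe it sends one of these two bits. Therefore $\vartheta_l$ is within $\chi$ of either $0$ or $\alpha_l/a$, which proves (14).

Choose a family $\mathcal C$ of $k/2$-subsets of $[k]=\{1,\dots,k\}$ with pairwise intersections at most $3k/8$. By Hoeffding's inequality, a random $k/2$-subset meets a fixed one in more than $3k/8$ points with probability at most $e^{-k/16}$. A greedy choice thus gives $Q=|\mathcal C|\ge e^{k/16}$. Put $r_S=3k/8$ for $S\in\mathcal C$, and $r_S=\max_{S'\in\mathcal C}|S\cap S'|$ otherwise. Use the following tests:

- $(\vartheta(S)-r_S)_+$ for every $S\subseteq[k]$;
- the size test $(k/2-\vartheta([k]))_+$;
- three copies each of the range tests $(\vartheta_l-1)_+$ and $(-\vartheta_l)_+$, for every $l$.

If $\vartheta=\mathbf 1_S$ with $S\in\mathcal C$, only the test of $S$ is positive, and its value is $k/8$.

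For a general $\vartheta$, let $I=\{l:\vartheta_l>1/2\}$, and let $S\in\mathcal C$ maximize $|I\cap S|$. At $\mathbf 1_I$, the tests of $I$ and $S$ and the size test sum to at least $k/8$. Indeed, if $I\notin\mathcal C$, their arguments add up to
$$(|I|-|I\cap S|)+(|I\cap S|-3k/8)+(k/2-|I|)=k/8,$$
and if $I\in\mathcal C$, the test of $I$ alone suffices. At $\vartheta$, these tests therefore sum to at least $k/8-3\|\vartheta-\mathbf 1_I\|_1$.

The range tests cancel the contribution of the coordinates outside $[0,1]$, and (14) bounds that of the others. The errors from Step 3 total at most $Cak\epsilon$ over the tests just used, and all other losses are nonnegative. Hence no design saves more than $Cc_3(\epsilon+\bar\xi)$ in expected test loss, compared with a nominal design that uses a member of $\mathcal C$ for every probe. By (13), these nominal designs minimize $\mathbb E\bar R$ when $c_3$ is small.

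*Step 6: the gap in part (c).* For one probe, let $N_S$ count the occurrences of the test of $S\in\mathcal C$. Then (9) equals
$$\frac{akd}{4N}\Big(\mu-\mathbb E\min_{S\in\mathcal C}N_S\Big).$$
Take $\kappa_0$ so large that $\log Q\ge27$.

If $\mu<\frac49\log Q$, then $\Pr(N_S=0)\ge e^{-2\mu}\ge1/Q$. Summing tail probabilities and using (F4) gives $\mathbb E\min_SN_S\le\mu(1-1/Q)^{Q-1}\le\mu/2$.

Otherwise apply (F3) with $\delta^2=\log Q/(9\mu)$, and then (F4). With probability at least $\frac12$, we have $\min_SN_S\le\mu-\frac13\sqrt{\mu\log Q}$. The minimum is at most the average count, so $\mathbb E(\min_SN_S-\mu)_+\le\sqrt{\mu/Q}$.

In both cases $\mu-\mathbb E\min_SN_S\ge c\min\{\mu,\sqrt{\mu k}\}$. Hence $\bar V_N\ge c\min\{1,\sqrt{ak^2d/N}\}$. Since $ak^2\asymp\kappa\sqrt{\log\kappa}$, part (c) follows. ∎

### C. Computational Limits

Related quantizer design problems are known to be NP-hard [19], [20]. The following version applies to our risk.

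**Proposition 2.** *Let $M=4$, $D=2$, $\rho=1$, and $\mathcal W=\{\mathbf 1\}$ or $\mathcal W_4$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner runs in time $\mathrm{poly}(K,1/\lambda,N)$ and has true-risk gap at most $\mathrm{poly}(K,1/\lambda)N^{-c}$.*

*Proof.* Given a 3-CNF formula, let each alphabet consist of its literals and two constants $\mathsf t,\mathsf f$. Form the following list of $L$ samples.

- All 16 words in $\{\mathsf t,\mathsf f\}^4$, labeled $+1$ exactly when they contain at least two $\mathsf t$.
- For each literal $z$, every ordering of $(z,\bar z,\mathsf f)$, once followed by $\mathsf t$ with label $+1$ and once followed by $\mathsf f$ with label $-1$.
- For each clause, its three literals followed by $\mathsf t$, with label $+1$.

Suppose a deterministic design has positive margin on the whole list. The first samples force each sensor to separate $\mathsf t$ from $\mathsf f$, and they determine the fusion rule. The second samples force the first three sensors to read a common, consistent truth assignment. The third force this assignment to satisfy the formula. So if the formula is unsatisfiable, every design has mean true loss at least $1/L$ on the list.

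If the formula is satisfiable, the levels $5/4$ and $-3/4$ with $\mathbf w=\mathbf 1$ give zero loss and penalty $17\lambda/4$. Take $\lambda=1/(40L)$ and run the learner on polynomially many uniform draws from the list. A uniformly chosen iterate then has expected mean loss at most $1/(4L)$. By Markov's inequality, its mean loss is below $1/L$ with probability at least $3/4$, which certifies satisfiability. ∎

## VII. Conclusion and Future Work

An online WSN can compete with the best quantizers, sensors, and decision function in hindsight. For the soft margin loss with $\lambda\rho\ge1/10$, we determined the optimal gap up to universal constants in two settings:
$$V_N\asymp\bar V_N\asymp T\min\{1,\kappa\sqrt{K/N}\}\qquad\text{for equal weights,}$$
$$\bar V_N\asymp T\min\Big\{1,\sqrt{\frac{\kappa(K+\log M)}N}\,\log^{1/4}(e\kappa)\Big\}\qquad\text{for one-bit sensors with selection,}$$
the latter for every budget $M'\ge\min\{M,4\log_2\kappa\}$.

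We do not know whether the factor $\log^{1/4}(e\kappa)$ is needed for the marginalized risk or for $D>2$. Sharp rates for smaller budgets and for $\lambda\rho\to0$ also remain open, as does the case in which disabled sensors supply no training data.
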